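# Sharp Per-Axis Acceleration Thresholds for Tracking with Static Fabrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic fabrics converge to a moving goal by using its velocity and acceleration. We determine what is lost when these signals are withheld. The setting is one task axis, or several decoupled axes, driven by a memoryless policy that sees only the position error and the robot's own velocity. The accelerations of the robot and the goal are bounded by $A$ and $L$, and dynamic fabrics need $A>L$. We prove that stable, asymptotically exact tracking without the goal's velocity is possible if $A>2L$ and impossible if $A<2L$. For static fabrics with an even potential, the threshold is $3L$. Above it, a conic potential and a finely corrugated positive damper reach every such goal in finite time and stay on it. The corrugation is unavoidable: if the force has variation at most $T$ in the velocity, the best uniform accuracy above the threshold is of order $T^{-2}$. We also determine the clearance that these policies must keep from a moving obstacle on one axis.

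## I. Introduction

Many goals in robotics do not stand still. Consider an arm that takes an item from a customer's hand. A camera reports where the hand is, and the encoders report how fast the arm moves. The velocity and acceleration of the hand must be estimated.

Optimization fabrics offer two ways to handle this task. A *static fabric* [2] moves its potential to the latest goal position and otherwise acts as if the goal were at rest. The *dynamic fabrics* of Spahn, Wisse and Alonso-Mora [1] work in the frame of the goal and require its first two derivatives. In the experiments of [1], static fabrics follow a reference less closely and react late to moving obstacles. These experiments concern particular designs, so they leave open how well the best static fabric could do.

We answer this question along one axis. The convergence guarantee of [1] can be obtained in finite time, with neither derivative and with no estimator. The cost is a fixed factor in acceleration. Let $A$ bound the acceleration of the robot, and let $L$ and $V$ bound the acceleration and speed of the goal. Call a policy *velocity-blind* if it is a function of the position error and the robot's velocity alone. Our contributions are the following.

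1. We prove that no velocity-blind policy tracks stably if $A<2L$, and that no static fabric with an even potential does so if $A<3L$ (Theorem IV.2).
2. We construct a velocity-blind policy for every $A>2L$, and a static fabric for every $A>3L$, that track exactly after a finite time (Theorem V.5). Both are discontinuous at zero error. With sampling period $h$, their error is $O(h^2)$.
3. We show that variation $T$ in the velocity allows uniform accuracy of order $T^{-2}$ above these thresholds, and no better (Theorem IV.3, Corollary V.6). In particular, for $L\le A$, a policy that is monotone in the velocity cannot guarantee an error below a constant times $L^2V^2/A^3$.
4. We show that, for a moving obstacle, velocity-blindness forces a positive clearance, and we compute it (Proposition VI.1).

The equality cases $A=2L$ and $A=3L$ are not decided.

## II. Related Work

### A. Optimization fabrics

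Fabrics combine an energy-conserving second-order system with a potential and a damper [2], [3]. Their convergence theory for fixed goals is developed further in [4]. The extension in [1] measures both energy and damping relative to the reference. None of these works bounds the tracking performance of the whole class of static fabrics.

### B. Second-order sliding modes

The closest exact tracking results come from sliding mode control. The twisting controller [5] pulls hard while the error grows and gently while it shrinks, so it needs the sign of the error derivative. Recent quasi-continuous designs also use this derivative [6]. It can be supplied by a dynamic differentiator [7]. The sub-optimal controller [8] instead stores the last extreme value of the error, and with this memory $A>L$ suffices [9].

Our construction borrows the twisting principle, and our swing-by-swing estimates follow its classical analysis. The new step is to obtain this behavior without the derivative and without memory. The lower bounds concern all policies in the class.

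### C. Phase locking and safe distances

Our damper exploits the distinction between locking and slipping known from driven oscillators [10]. The avoidance policy in Section VI is a braking-distance rule of the kind used in car following [11]. Its role here is to match our lower bound.

## III. Background

### A. Task variables and references

Let $x,\tilde x\in\mathbb R$ be the positions of the robot and the reference, and write
$$v=\dot x,\qquad w=\dot{\tilde x},\qquad e=x-\tilde x,\qquad \xi=\dot e=v-w .$$
Fix $A,L,V>0$. A reference is *admissible* if $|w|\le V$ and $w$ is $L$-Lipschitz. We write $y_+=\max(y,0)$.

### B. Velocity-blind policies and static fabrics

**Definition III.1.** A *velocity-blind policy*, or *policy* for short, is a function $\pi:\mathbb R^2\to[-A,A]$ that is locally Lipschitz on $\{e\ne0\}$. A *motion* is a Filippov solution [12] of
$$\dot e=v-w,\qquad \dot v=\pi(e,v)$$
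for an admissible reference.

Since $\pi$ is bounded, motions exist for all time. The policy does not depend on time or absolute position. For potentials, this invariance is the construction rule $\partial_x\psi=-\partial_{\tilde x}\psi$ of [1].

**Definition III.2.** A policy is a *static fabric* if there are positive $C^1$ functions $m_\pm$ and an even, locally Lipschitz potential $\psi$, which is $C^1$ away from $0$, such that $H=\frac12m_{\operatorname{sgn}v}(e)v^2+\psi(e)$ satisfies
$$v\,\partial_eH+\pi\,\partial_vH\le0\qquad(e\ne0).\tag{1}$$

The first term of $H$ is the general Finsler energy on a line. Condition (1) says that the total energy does not increase while the goal is at rest. It therefore covers any energized geometry with any nonnegative damper.

### C. Performance metrics

**Definition III.3.** A policy *tracks* if $e\to0$ along every motion, and $\sup_t|e(t)|\to0$ uniformly over motions as $(e(0),\xi(0))\to0$. It has *accuracy* $\epsilon$ if, for every bounded set of initial states $(e,v)$, there is a time after which all motions from that set satisfy $|e|\le\epsilon$.

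For comparison, if $A>L$, the dynamic fabric
$$\ddot x=\ddot{\tilde x}-\tfrac12(A-L)(\tanh e+\tanh\xi)$$
respects the bound $A$ and tracks by LaSalle's principle. No method tracks if $A<L$.

### D. Several axes

With acceleration limits imposed per axis, our constructions apply to each coordinate of $\mathbb R^d$ separately, and their energies add. The lower bounds apply whenever a policy restricts to a coordinate axis, meaning that its output lies on that axis whenever $e$ and $v$ do. This includes decoupled policies and policies that commute with all rotations and reflections.

## IV. Derivation of the Lower Bounds

We first show that a convergent policy can never brake on its way to the goal. From this we derive the two thresholds and the bound on accuracy.

### A. Direction of the force

**Lemma IV.1.** *Let $\epsilon\ge0$. Suppose that $\limsup_{t\to\infty}|e|\le\epsilon$ along every motion with constant $w$. Then $e\,\pi(e,v)<0$ for $|e|>\epsilon$ and $|v|\le V$.*

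*Proof.* Fix $|w|\le V$. A zero of $\pi(\cdot,w)$ in $(\epsilon,\infty)$ would give a motion with that constant error. Hence $\pi(\cdot,w)$ has one sign there. If the sign is positive, a motion with $e(0)>\epsilon$ and $v(0)>w$ never returns to $v=w$, so its error increases forever. Thus the sign is negative. The case $e<-\epsilon$ is symmetric. ∎

### B. Acceleration thresholds

**Theorem IV.2.** *Suppose that $A<2L$, or that $\pi$ is a static fabric and $A<3L$. Then $\pi$ does not track. More precisely, if $e\to0$ whenever $w$ is constant, there is $R_*>0$ such that, for every $a_0\in(0,R_*)$, some motion with $e(0)=a_0$ and $\xi(0)=0$ reaches $|e|=R_*$.*

*Proof.* If $L\ge A$, replace $L$ by $2A/3$. We may thus assume $L<A$. Start with $v=w=w_0$, where $0<w_0\le V/2$. We argue while $v,w\in(0,2w_0)$ and $|e|<R_*$, and fix the constants below. Lemma IV.1 applies with $\epsilon=0$.

A *swing with factor $\lambda$* starts at $\xi=0$ and $|e|=a$. The reference takes the constant acceleration of size $L$ that initially points toward the robot. When the error reaches size $\lambda a$ on the other side, the reference reverses its acceleration until $\xi=0$.

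Let $y=\pm e$ be oriented so that the swing starts at $y=-a$. Before the reversal, Lemma IV.1 and $|\pi|\le A$ give
$$\tfrac12\xi^2\ge L(a+y)-Ay_+ .\tag{2}$$
Hence every factor $\lambda<L/(A-L)$ is feasible, and the reversal occurs within time $O(\sqrt a)$. After it, $|\xi|$ decreases at rate at least $L$. The swing ends at an amplitude $a'\ge\lambda a$ and lasts $O(\sqrt{a'})$. If $A<2L$, we can take $\lambda>1$.

Now let $\pi$ be a static fabric, with $H$ scaled so that $m_+(0)=1$. For $v>0$, condition (1) reads
$$m_+\pi+\tfrac12m_+'v^2+\psi'\le0 .$$
Letting $v\downarrow0$ gives $\psi'<0$ for $e<0$ and $\psi'\le Am_+$ for $e>0$. Since $\psi$ is even, it increases with $|e|$. Given $\delta\in(0,L)$, sufficiently small $w_0$ and $R_*$ therefore ensure
$$|\psi'|\le A+\delta,\qquad \pi\le-\psi'+\delta .$$
For swings that start at $e=a>0$, this gives
$$\tfrac12\xi^2\ge(L-\delta)(a+y)+\psi(a)-\psi(y)\ge(L-\delta)(a+y)-(A+\delta)(y-a)_+ .$$
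These swings admit every factor below $(A+L)/(A-L+2\delta)$, with the same order of duration. The opposite swings still obey (2). As $\delta\to0$, the product of the two limiting factors tends to
$$\frac{L(A+L)}{(A-L)^2},$$
which exceeds $1$ exactly when $A<3L$.

In both cases the amplitude grows by a fixed factor greater than $1$ every two swings. Summing the durations, $|e|$ reaches $R_*$ within time $C\sqrt{R_*}$, where $C$ does not depend on $a_0$, $w_0$ or $R_*$. Decrease $R_*$ so that $AC\sqrt{R_*}<w_0$. Then $v$ and $w$ do remain in $(0,2w_0)$, and the reference is admissible. ∎

The two thresholds have different causes. The factor $2$ arises because the robot cannot brake before it passes the goal. The factor $3$ arises because a damper can only oppose $v$, so it can weaken the attraction on only one side of the goal.

### C. Variation in the velocity

Acceleration alone does not give exact tracking. Define the mean variation near the goal by
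$$T_\epsilon=\frac1{6\epsilon}\int_{-3\epsilon}^{3\epsilon}\operatorname{Var}_{[-V,V]}\pi(e,\cdot)\,de .$$

**Theorem IV.3.** *Let $L\le A$ and $0<\epsilon\le V^2/(81A)$. Every policy with accuracy $\epsilon$ satisfies*
$$T_\epsilon\ge\frac{LV}{2700\sqrt{A\epsilon}} .$$

*Proof.* Suppose otherwise. We construct a bounded motion on $(-\infty,0]$ with $e(0)>\epsilon$. Starting it arbitrarily far in the past contradicts accuracy $\epsilon$.

*Step 1: a velocity window with little damping.* Put $\rho=9\sqrt{A\epsilon}\le V$. The interval $[-V,V]$ contains at least $V/(2\rho)$ non-overlapping windows $[w_0-\rho,w_0+\rho]$. Let $\pi^+(e)$ and $\pi^-(e)$ be the maximum and minimum of $\pi(e,\cdot)$ on a window. For one of the windows,
$$\mu:=\int_{-3\epsilon}^{3\epsilon}(\pi^+-\pi^-)\,de\le\frac{12\epsilon\rho T_\epsilon}{V}<\frac{L\epsilon}{25}.$$
After reflecting the axis if necessary, we may assume
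$$\int_{-2\epsilon}^{2\epsilon}\pi(e,w_0)\,de\ge0.\tag{3}$$

Let $b$ maximize $\frac L2e-\int_0^e(\pi^+-\pi^-)$ on $[-3\epsilon,2\epsilon]$. Comparison with $e=2\epsilon$ gives $b\ge2\epsilon-2\mu/L>\epsilon$. Define
$$F(e)=-\int_e^b\pi^-,\qquad G(e)=\int_e^b(L-\pi^+).$$
The choice of $b$ and the bound on $\pi$ give
$$F(e)+\tfrac L2(b-e)\le G(e)\le10A\epsilon\qquad(-3\epsilon\le e\le b).\tag{4}$$
Let $(a,b)\subset(-3\epsilon,b)$ be the largest interval ending at $b$ on which $F>0$. Lemma IV.1 gives $a<\epsilon$.

*Step 2: the reference.* On $(a,b)$, set
$$w=W(e):=w_0+\int_e^b\frac{L}{\sqrt{2G}} .$$
By (4), $|W-w_0|\le\sqrt{20A\epsilon}$. Put $Q=\xi^2/2$. Whenever $Q\le G$, we have
$$|\dot w|\le L,\qquad |v-w_0|\le2\sqrt{20A\epsilon}<\rho.\tag{5}$$

Start at $e_0\in(\epsilon,b)$ with $\xi=0$, and follow a solution backward in time in the open set $\{a<e<b,\ |v-w_0|<\rho\}$. We show that $Q\le G$ and that $e$ stays away from $a$ and $b$. The solution then remains in a compact subset, exists for all negative time, and is admissible by (5).

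*Step 3: the speed and the right endpoint.* Each maximal backward arc with $\xi\ne0$ begins at a turning point $e_1$. It moves left if $\xi>0$ and right if $\xi<0$. Along it,
$$\frac{dQ}{de}=\pi+\operatorname{sgn}(\xi)\,L\sqrt{Q/G}.$$
On a leftward arc, integration gives
$$0\le Q(e)\le F(e)-F(e_1)\le G(e).\tag{6}$$

On a rightward arc, put $z=Q/G$. While $z<1$,
$$Gz'=\pi-L\sqrt z-z(\pi^+-L)\le\pi^+(1-z),$$
and hence
$$0\ge\log(1-z(e))\ge\int_{e_1}^e\frac{-\pi^+}{G}.$$
Thus $z<1$ throughout the arc. Since $\pi^+<0$ on $(\epsilon,b]$, the inequality also forces $e_1<\epsilon$. For $e>\epsilon$ it then gives
$$\int_\epsilon^e\frac{-\pi^+}{G}\le\int_a^\epsilon\frac AG<\infty .$$
The left side diverges as $e\to b$, because $\pi^+(b)<0$ and $G\le2A(b-e)$. The whole backward solution therefore satisfies $e\le b'$ for some $b'<b$.

*Step 4: the left endpoint.* Let $\underline F(e)=\min_{[e,b']}F$. This Lipschitz function is constant along leftward arcs by (6), and nondecreasing along rightward arcs. Its time derivative vanishes where $\xi=0$. Hence $F(e)\ge\underline F(e_0)>0$ along the backward solution. This finishes the proof if $F(a)=0$.

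Otherwise $a=-3\epsilon$. For $e\le-2\epsilon$, Lemma IV.1 and (3) give $\int_e^b\pi(\cdot,w_0)\ge0$. Consequently $F\le\mu$ and $G\le5L\epsilon$ there. On a leftward arc in this region,
$$\frac{d\xi}{de}=\frac\pi\xi+\frac L{\sqrt{2G}}\ge\sqrt{\frac L{10\epsilon}} .$$
No leftward arc can therefore begin in the region. One that enters it has $\xi\le\sqrt{2\mu}$ by (6), and ends within distance $\sqrt{20\mu\epsilon/L}<0.9\epsilon$. Thus $e\ge-2.9\epsilon$. ∎

A policy that is monotone in $v$, such as a saturated spring with viscous damping, has $T_\epsilon\le2A$. Whatever its gains, it cannot have accuracy better than $L^2V^2/(5400^2A^3)$. For accuracy zero, $T_\epsilon$ must grow at least like $\epsilon^{-1/2}$. The next construction has this growth rate.

## V. Derivation of Ratchet Fabrics

Choose the unit of length so that $A=1$, and assume $L<1/2$. Let $0<\sigma\le1/10$ and $\kappa=\sigma^4/600$. In this section, $C$ denotes constants that depend only on $L$ and $\sigma$.

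### A. Motion design using a ratchet

The policy pulls toward the goal at almost full strength, except near thin curves in the $(e,v)$-plane, which we call *rails*. A robot that recedes from the goal slips across the rails. A robot that approaches it is caught on one and coasts.

For $e>0$, the design has four steps.

1. Introduce the coordinates $r=\sqrt e$ and $\theta=v-\sigma r$.
2. In the $(r,\theta)$-plane, place the rails
$$\Gamma=\bigcup_{k\in\mathbb Z,\ j\in J}[0,2^k]\times\{j\sigma2^k\}.$$
The *full ratchet* uses $J=\mathbb Z$. The *half ratchet* uses $J=\{-2,-3,\dots\}$.
3. Compute $D=\operatorname{dist}((r,\theta),\Gamma)/r$ and $\chi=\min\{1,(2-D/\kappa)_+\}$.
4. Apply
$$\pi(e,v)=-\chi\sigma^2-(1-\chi)(1-\sigma+\sigma\tanh v).\tag{7}$$

Extend the definition by $\pi(-e,-v)=-\pi(e,v)$ and $\pi(0,v)=0$. The result is a policy in the sense of Definition III.1.

**Lemma V.1.** *The half ratchet is a static fabric with unit mass, potential $(1-\sigma)|e|$, and a damper that is strictly positive for $e\ne0$.*

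*Proof.* Let $e>0$. Every rail point $(r',\theta')$ has $\theta'\le-2\sigma r'$. If $\chi>0$, such a point lies within $2\kappa r$ of $(r,\theta)$, so
$$v\le-2\sigma(1-2\kappa)r+2\kappa r+\sigma r<0.$$
Hence $\pi=-(1-\sigma)-\beta v$, where
$$\beta=(1-\chi)\sigma\frac{\tanh v}{v}+\chi\frac{1-\sigma-\sigma^2}{|v|}>0$$
is extended continuously to $v=0$. The case $e<0$ is symmetric. ∎

To cover smoothing and sampling in the same proof, we analyze a wider class of trajectories. A *ratchet motion with dead zone $\epsilon\ge0$* has an admissible reference and a $1$-Lipschitz velocity $v$. For almost every time with $e>\epsilon$, it satisfies:

- (R1) $\dot v\le-\sigma^2$;
- (R2) $\dot v=-\sigma^2$ if $D<\kappa/2$;
- (R3) $\dot v\le-1+2\sigma$ if $D>3\kappa$.

The mirrored conditions hold for $e<-\epsilon$. Every motion of (7) is a ratchet motion with $\epsilon=0$. We use the constants
$$\gamma=1-L-3\sigma,\qquad \alpha=\frac1{\sqrt{2\gamma}-\sigma},\qquad g=\sqrt{2L}+6\sigma,\qquad \bar g=\sqrt{2(1+L)} .$$

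### B. Slipping

**Lemma V.2.** *If a ratchet motion has $e>\epsilon$ and $\dot r\ge-\sigma/2$ on $[t_0,t_1]$, then*
$$\xi(t_1)\le\xi(t_0)-\gamma(t_1-t_0)+\tfrac\sigma4r(t_1).$$

*Proof.* By (R1), $\dot\theta\le-\sigma^2-\sigma\dot r$. Hence
$$\dot\theta\le-\sigma^2/2,\qquad \sigma|\dot r|\le|\dot\theta|.$$
Put $\tau=t_1-t_0$ and $\Delta=\theta(t_0)-\theta(t_1)$, so that $\Delta\le\tau+\sigma r(t_1)$.

Divide the interval into pieces, working backward from $t_1$. On a piece that ends at radius $r_*$, let $\theta$ drop by $\sigma r_*/2$, or possibly less on the earliest piece. Then $r\in[r_*/2,3r_*/2]$ on each piece. The radii $r_*$ of the complete pieces sum to at most $2\Delta/\sigma$, and that of the remaining piece is at most $r(t_1)+\Delta/\sigma$. Therefore
$$\sum r_*\le4r(t_1)+3\tau/\sigma .$$

On a piece, a rail point within distance $3\kappa r$ has radius at least $r_*/4$. Its $\theta$-coordinate thus lies in one fixed lattice of spacing at least $\sigma r_*/4$. The piece covers at most two periods of this lattice. The values of $\theta$ at which $D\le3\kappa$ lie within $4.5\kappa r_*$ of the lattice, so they have measure at most $18\kappa r_*$.

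The total time with $D\le3\kappa$ is consequently at most
$$36\kappa\sigma^{-2}\sum r_*\le\tfrac\sigma4r(t_1)+\sigma\tau .$$
During that time $\dot v\le0$, and otherwise (R3) applies. The claim follows from $|\dot w|\le L$. ∎

Consider a ratchet motion on a finite time interval. An *excursion* is a maximal subinterval on which $|e|>\epsilon$. By symmetry we describe those with $e>\epsilon$. Let $u$ and $r_0$ be the initial values of $|\xi|$ and $r$, and let $R=\sup r$. Unless the excursion starts at time $0$, we have $r_0=\sqrt\epsilon$.

**Lemma V.3.** *Every excursion satisfies $R\le\alpha u+Cr_0$. Its duration and $\sup|\xi|$ are at most $C(u+r_0)$.*

*Proof.* Once $\dot r\le-\sigma/2$, we have $\dot r<-\sigma/4$ for the rest of the excursion. Otherwise, $\dot r$ passes from $-\sigma/2$ to $-\sigma/4$ on some interval $[t_0,t_1]$ while staying between these values. Since $\xi=2r\dot r$ and $r(t_0)\ge r(t_1)$, Lemma V.2 would give the false inequality
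$$-\tfrac\sigma2r(t_1)\le-\sigma r(t_1)+\tfrac\sigma4r(t_1).$$

The excursion thus has a first phase with $\dot r\ge-\sigma/2$ and a second phase with $\dot r<-\sigma/4$. Either may be empty. At time $s$ into the first phase, Lemma V.2 gives $\xi\le u+\sigma R/4-\gamma s$. Integration yields
$$R^2\le r_0^2+\frac{(u+\sigma R/4)^2}{2\gamma},$$
which implies the bound on $R$. Since $e>0$, the same integration bounds the length of the first phase by $C(u+r_0)$. The second phase lasts at most $4R/\sigma$. The speed bound follows from $|\dot\xi|\le2$. ∎

### C. Locking

**Lemma V.4.** *Consider an excursion that starts and ends at $e=\epsilon$. Let $v_{\rm in}$ and $v_{\rm out}$ be the robot's velocities at its ends, and let $u'$ be the final value of $|\xi|$. Then $u'\le\bar gR$. Moreover:*

1. *For the full ratchet, $u'\le gR$.*
2. *For the half ratchet, $u'\le gR+(v_{\rm in})_+$. If $u'>gR$, then $v_{\rm out}\ge-4\sigma R$.*

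*Proof.* We may assume $u'>2\sigma R$. The first bound follows by integrating $|\dot\xi|\le1+L$ with respect to $e$ from the last zero of $\xi$.

Near the end of the excursion, $\dot r<-\sigma$. Let $t_0$ be the last time with $\dot r=-\sigma$, and put $v_0=v(t_0)$. Then $|\xi(t_0)|\le2\sigma R$. Choose $k$ with $2^{k-1}<r(t_0)\le2^k$, and let $\theta_*$ be the largest element of $\sigma2^kJ$ that is at most $\theta(t_0)$.

After $t_0$ the radius decreases, so the rail $\theta=\theta_*$ remains present. Near that rail, (R2) gives $\dot\theta=-\sigma^2-\sigma\dot r\ge0$. The motion cannot cross it downward, and so
$$v_{\rm out}\ge\theta_*\ge\begin{cases}v_0-4\sigma R&\text{for the full ratchet,}\\ \min(v_0,0)-4\sigma R&\text{for the half ratchet.}\end{cases}\tag{8}$$

Put $\omega=w-w(t_0)$. Since $v$ decreases,
$$-\xi=|\xi(t_0)|+(v_0-v)+\omega\ge\omega.$$
Thus $\frac d{dt}\frac12\omega_+^2\le-L\dot e$, which gives $\omega\le\sqrt{2L}\,R$. Therefore
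$$u'\le2\sigma R+(v_0-v_{\rm out})+\sqrt{2L}\,R .$$
Both remaining bounds on $u'$ follow from (8) and $v_0\le v_{\rm in}$. Finally, $u'>gR$ forces $v_0>0$, and (8) then gives the last claim. ∎

Concretely, if the half ratchet fails to lock early on one side of the goal, it leaves with a velocity that makes it lock on the other side.

### D. Convergence

Let $N=\sqrt{|e|}+|\xi|$.

**Theorem V.5.** *Use the full ratchet if $A>2L$, or the half ratchet if $A>3L$, with $\sigma$ sufficiently small. Every ratchet motion on $[0,t]$ with dead zone $\epsilon$ satisfies*
$$N(t)\le C\sqrt\epsilon\qquad\text{or}\qquad N(t)+t\le CN(0).\tag{9}$$
*In particular, the policy (7) tracks, and each of its motions has $x(t)=\tilde x(t)$ for all $t\ge CN(0)$.*

*Proof.* Suppose that $|e|\le\epsilon$ and $|\xi|>4\sqrt\epsilon$ at some time. Since $|\dot\xi|\le2$, the value of $\xi^2$ changes by at most $8\epsilon$ across the dead zone. The motion therefore crosses the zone monotonically, in time at most $\sqrt\epsilon$, and both $\xi$ and $v$ change by at most $2\sqrt\epsilon$. Call such a crossing *fast*. For $\epsilon=0$ it is a transversal crossing of $e=0$.

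Consider successive excursions that start on $|e|=\epsilon$ and are joined by fast crossings. We claim that their entry speeds satisfy
$$u_{n+1}\le C(u_n+\sqrt\epsilon),\qquad u_{n+2}\le qu_n+C\sqrt\epsilon,\qquad q<1.\tag{10}$$
The first inequality follows from Lemma V.3. For the full ratchet, Lemmas V.3 and V.4 give the second with $q=\alpha^2g^2$. As $\sigma\to0$, this tends to $L/(1-L)$, which is below $1$ when $L<1/2$.

For the half ratchet, assume by symmetry that excursion $n$ has $e>\epsilon$. If $u_n'\le gR_n$, use $u_{n+1}'\le\bar gR_{n+1}$ for the next excursion. Otherwise, use $u_n'\le\bar gR_n$ and $v_{\rm out}\ge-4\sigma R_n$. The mirrored form of Lemma V.4 then gives
$$u_{n+1}'\le gR_{n+1}+4\sigma R_n+2\sqrt\epsilon .$$
In both cases we may take $q=\alpha^2g\bar g+4\sigma\alpha$. As $\sigma\to0$,
$$q\to\frac{\sqrt{L(1+L)}}{1-L},$$
which is below $1$ when $L<1/3$. This proves (10).

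Now suppose that $N(t)>K\sqrt\epsilon$ for a large constant $K$. Then $t$ lies in an excursion or a fast crossing. Trace the motion backward, stopping if time $0$ is met. By Lemma V.3, the latest excursion has entry speed at least $N(t)/C$. For large $K$, it is entered by a fast crossing, and by (10) so is its predecessor. Two excursions earlier, the entry speed is larger by a factor of at least $2/(1+q)$, so the argument repeats. Since $\xi$ is bounded on $[0,t]$, the chain reaches time $0$ after finitely many steps.

Read forward, the entry speeds in this chain are bounded by a decreasing geometric sequence that starts at $C(N(0)+\sqrt\epsilon)$. Apart from a possible initial excursion, each exceeds $4\sqrt\epsilon$. Summing the durations from Lemma V.3 and those of the crossings gives
$$N(t)+t\le C\bigl(N(0)+\sqrt\epsilon\bigr),$$
with $C$ independent of $K$. Taking $K\ge2C$ absorbs the last term and proves (9). ∎

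Together with Theorem IV.2 and Lemma V.1, this shows that the thresholds $2L$ and $3L$ are sharp.

### E. Continuous and sampled variants

The conic potential is not differentiable at the goal. Rounding it gives a $C^1$ potential, as is customary for fabrics, and attains the bound of Theorem IV.3 in order.

**Corollary V.6.** *Fix $V$ and $A>2L$. Among policies with $\operatorname{Var}_{[-V,V]}\pi(e,\cdot)\le T$ for all $e\ne0$, the infimal accuracy is $\Theta(T^{-2})$ as $T\to\infty$. If $A>3L$, this order is attained by Lipschitz static fabrics with a $C^1$ potential and a strictly positive damper.*

*Proof.* The lower bound is Theorem IV.3. For the upper bound, replace (7) on $|e|<\epsilon$ by linear interpolation in $e$ between $\pi(-\epsilon,v)$ and $\pi(\epsilon,v)$. The resulting policy is Lipschitz. For the half ratchet, its potential is quadratic on this zone and its damper stays positive.

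Its motions are ratchet motions with dead zone $\epsilon$, so (9) gives accuracy $C\epsilon$. Since $|\partial_v\pi|\le1/(\kappa\sqrt\epsilon)+\sigma$, its variation is $O(\epsilon^{-1/2})$. ∎

**Corollary V.7.** *Under the assumptions of Theorem V.5, evaluate (7) at times at most $h$ apart and hold the value in between. Allow measurement errors up to $\nu^2$ in $e$ and up to $\nu$ in $v$. Then $\limsup_{t\to\infty}|e|\le C(h^2+\nu^2)$.*

*Proof.* Consider a time interval that starts at a sampling instant, and let $S$ be the supremum of $|\xi|$ on it. The measurements in use differ from the current $e$ and $v$ by at most $\nu^2+hS$ and $\nu+h$.

Put $\epsilon=K(\nu^2+h^2+hS)$ with $K$ large. When $|e|>\epsilon$, the measured error has the correct sign, and the measured point $(r,\theta)$ is within $\kappa r/10$ of the true one. Thus (R1)–(R3) hold.

On any finite interval, (9) gives $S\le C(N(0)+\nu+h+\sqrt{hS})$. Hence $S$, and then $N$, are bounded uniformly in time. Applying (9) from late sampling instants shows that $N_\infty=\limsup N$ satisfies
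$$N_\infty\le C\bigl(\nu+h+\sqrt{hN_\infty}\bigr).$$
Therefore $N_\infty\le C(\nu+h)$. ∎

This is the order of accuracy known for second-order sliding modes with a differentiator [7].

## VI. Extension to Moving Obstacles

The ratchet relies on passing the goal, which is not allowed for an obstacle. Let $\tilde x$ now be an obstacle, so that $e>0$ is the clearance. Call a policy *safe* if, for some $e_0$, every motion with $e(0)\ge e_0$ and $|v(0)|\le V$ keeps $e>0$. Put
$$s(v)=\frac{(V-v)_+^2}{2A}.$$

**Proposition VI.1.** *For every safe policy and every constant $w\in[-V,V)$, some motion keeps $e\ge s(w)$ forever. Conversely, for every $\delta>0$ there is a safe policy under which $e\to s(w)+2\delta$ for every such $w$.*

*Proof.* Suppose that no such motion exists for some $w$. The argument of Lemma IV.1 gives $\pi(e,w)<0$ for all $e\ge s(w)$. Start the robot far away with velocity $w$, and let the obstacle move with velocity $V$. While $e\ge s(w)$, the robot's velocity cannot rise above $w$. It reaches $e=s(w)$ with closing speed at least $V-w$, so it cannot keep $e>0$. This contradicts safety.

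For the converse, take
$$\pi=A\operatorname{sat}\bigl((s(v)+2\delta-e)/\delta\bigr),$$
where $\operatorname{sat}$ clips to $[-1,1]$. Whenever $e-s(v)\le\delta$, the derivative of $e-s(v)$ is $v-w+(V-v)_+\ge0$. The policy is therefore safe.

For constant $w$, put $e_*=s(w)+2\delta$. The proper function $\frac12\xi^2-\int_{e_*}^e\pi(y,w)\,dy$ has derivative $\xi(\pi(e,v)-\pi(e,w))\le0$. A nonconstant orbit on which this derivative vanishes would oscillate about $e_*$. It would pass $e_*$ with $v<w$, where the derivative is negative. LaSalle's principle gives $e\to e_*$. ∎

If $\xi$ is available and $A>L$, replace $s(v)$ by $(-\xi)_+^2/(2(A-L))$. The same calculation gives safety and the limiting clearance $2\delta$, which is arbitrarily small. Velocity estimates thus give an advantage near obstacles that no velocity-blind policy recovers.

## VII. Conclusion

Along one axis, the critical ratio $A/L$ for stable exact tracking is $1$ for dynamic fabrics, $2$ for velocity-blind policies, and $3$ for static fabrics with an even potential. Above the last threshold, a static fabric needs neither the derivatives used in [1] nor an estimator. Its force must then oscillate in the velocity, and variation $T$ gives accuracy of order $T^{-2}$. Near an obstacle, a positive clearance is unavoidable.

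We have not optimized the rail width or the constant in Theorem IV.3, and the ratchet has not been tested on hardware. The equality cases remain open. So do the thresholds for policies that use absolute position or couple the axes without preserving one.
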